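\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\im}{\operatorname{Im}}

\title{Lasso-Type Penalties Cannot Select the Depth\\ of a Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to choose the size of a neural network is to train an oversized one with a Lasso-type penalty.
This destructive technique is known to be consistent for tanh networks with one hidden layer.
We prove that it fails when no bound on the depth is fixed in advance.
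If the starting network has $2\log^* n$ layers of polylogarithmic width, where $n$ is the sample size and $\log^*$ is the iterated logarithm, then the Lasso, the group Lasso and the bridge estimators select networks whose depth tends to infinity, even when the data come from a single sufficiently steep neuron.
The cause is a failure of identifiability at infinite depth.
For every $F$ that is analytic on the projective real line, we show that $F(e^{2x})$ is computed exactly by an infinitely deep tanh network whose first layer consists of five fixed nodes and whose weights lie in $\ell_\alpha$ for all $\alpha>0$.
It follows that approximating $\tanh(ux)$ arbitrarily well costs $\Theta(\log u)$ in $\ell_1$ norm when the depth is free, although it costs at least $u$ at every fixed depth.
\end{abstract}

\section{Introduction}

The depth of a neural network is usually set by hand, and a poor choice costs either accuracy or memory and time.
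The destructive technique promises to let the data decide.
One trains a network that is too large, with shortcuts so that whole layers can disappear, and adds a Lasso-type penalty that drives superfluous nodes to zero \cite{murray,alvarez,wen,scardapane}.
Ho and Dinh \cite{hodinh} gave a guarantee for this technique.
For tanh networks with one hidden layer, they proved that the group Lasso converges to the minimal network that generates the data, and that an adaptive second step recovers its number of nodes.
They asked for an extension to deep networks and for a theory of selecting the number of layers.

Their proof isolates the principle behind the technique: among the networks that compute a given function, the smallest one has the smallest penalty.
There is good reason to trust this principle for the Lasso at any depth, because a finite tanh network contains a copy of every node of the minimal network with the same input-output map \cite{vlacic}.
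But if the true depth is unknown, then the depth of the starting network has to grow with the sample size, and the principle has to survive in the limit.

In this paper, we show that it does not. We prove three results.
\begin{itemize}
\item \emph{Representation} (Theorem \ref{thm:rep}).
Let $F$ be real analytic on $\mbb R\cup\{\infty\}$.
Then $F(e^{2x})$ is exactly an infinitely deep tanh network with $\sum|\text{weight}|^\alpha<\infty$ for every $\alpha>0$, and the first layer does not depend on $F$.
Finite networks of width $H$ and depth $2\log^*H$ reach the error $\exp(-H^{1/80})$ while these sums stay bounded.
\item \emph{Inconsistency} (Theorem \ref{thm:never}).
No penalty in a broad class is model selection consistent once the starting depth reaches a multiple of $\log^* n$ and the width is polylogarithmic.
The class contains the Lasso, the usual group Lassos and all bridge penalties.
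The regularizing parameter may be chosen from the data, anywhere above an inverse power of $n$.
Every non-constant network becomes a counterexample after a rescaling of its inputs.
\item \emph{Divergence} (Theorem \ref{thm:final}).
With standard tuning, the Lasso, the group Lasso and the bridge estimators fit the regression function consistently, but the depth that they select tends to infinity.
\end{itemize}
The failure is not a form of overfitting.
It occurs with far fewer parameters than observations, in a regime where an information criterion finds the minimal network.

The construction takes place in the complex plane.
A node with tiny incoming weights is almost linear on the real line, so it seems unable to contribute much.
Near a pole of its parents, however, it receives a large input and can have poles of its own.
We build layers that are very large along the boundary of a fixed annulus.
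Each such layer can drive the next one to be larger still, using weights whose total tends rapidly to zero.
Together, the layers span all functions that are holomorphic near the annulus.

\paragraph{Related work:}
Identifiability of tanh networks was proved by Sussmann \cite{sussmann} for one hidden layer, by Fefferman \cite{fefferman} for generic deep networks, and by Vla\v{c}i\'c and B\"olcskei \cite{vlacic} for all finite networks.
Grohs and Tr\"odler \cite{grohs} recently proved Lipschitz stability within a fixed architecture.
Our Lemma \ref{lem:relation} carries the pole method of \cite{fefferman,vlacic,grohs} over to infinite width, and Theorem \ref{thm:rep} shows that its conclusion is false at infinite depth.
Rynkiewicz \cite{rynkiewicz} established the consistency of an information criterion for one hidden layer.
Nakhleh and Nowak \cite{nakhleh} showed that $\ell_p$ penalties with small $p$ yield the sparsest shallow ReLU interpolants.
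Tan et al.\ \cite{tan} obtained selection consistency for growing networks with rectified power activations, under a hypothesis that bounds from below the penalty of the fitted redundant parameters.
Fast approximation of analytic functions by networks is well known \cite{deryck,beknazaryan}, but there the bounds on the total weight grow as the error decreases.
The model for our construction is Wolff's discovery that a non-trivial series $\sum_k A_k/(z-z_k)$ with $\sum_k|A_k|<\infty$ can vanish on an open set \cite{wolff}; see also \cite{leonteva,sibilev}.
In such a series the poles can be placed for free.
In a network they must be paid for with weights, and this is the main difficulty.

\section{Mathematical framework}

We consider feedforward tanh networks with shortcuts.
The hidden nodes are arranged in layers. For $x\in\mbb R^d$, node $j$ and the output compute
\[
h_j=\tanh z_j,\qquad z_j=b_j+u_j\cdot x+\sum_i w_{ji}h_i,\qquad f_\theta=b_0+\sum_j v_jh_j,
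\]
where $i$ runs over the nodes of all earlier layers.
Let $\mc H(L,H)$ be the parameter space of networks with $L$ layers of $H$ nodes.
Smaller networks are embedded in it by adding zero nodes.
The \emph{depth} of $\theta$ is the largest number of hidden nodes on a path of non-zero weights.
We call the $u_j$ \emph{input weights} and write $\theta'$ for the vector of all other parameters except $b_0$.
We write $|\theta|_\alpha$ for the sum of the $\alpha$-th powers of the absolute values of all parameters except $b_0$, and define $|\theta'|_\alpha$ likewise.

A network is \emph{minimal} if no network with fewer nodes has the same input-output map.
Two non-constant nodes are \emph{clones} if $h_i=\pm h_j$.
A minimal network has no constant nodes and no clones, and each of its nodes is joined to the output by a path of non-zero weights, since otherwise a node could be removed.

\begin{Definition}
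A function $P(\theta)$ is a Lasso-type penalty if there are $\alpha>0$, $\kappa\in(0,\infty]$ and $A\ge1$ such that, for all networks,
\[
\mu(\theta):=\max_j\|u_j\|_\kappa^\alpha\ \le\ P(\theta)\ \le\ A\Big(\sum_j\|u_j\|_\kappa^\alpha+|\theta'|_\alpha\Big).
\]
\end{Definition}

The Lasso $|\theta|_1$ and the bridge penalties $|\theta|_\alpha$, $0<\alpha<1$, are of this type with $\kappa=\alpha$.
So is the group Lasso of \cite{hodinh},
\[
G(\theta)=\sum_j\gamma_j,
\]
where $\gamma_j$ is the Euclidean norm of the bias and all weights entering or leaving node $j$; here $\alpha=1$ and $\kappa=A=2$.
The definition also covers weight decay and the group Lassos on incoming weights \cite{murray,alvarez} or outgoing weights \cite{scardapane}.

The data follow the model $Y_k=f_{\theta^*}(X_k)+\epsilon_k$, $k=1,\dots,n$, where $\theta^*$ is minimal.
We study
\[
\hat\theta_n\in\argmin_{\theta\in\mc H(L_n,H_n)}R_n(\theta)+\zeta_nP(\theta),
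\qquad R_n(\theta)=\frac1n\sum_{k=1}^n[Y_k-f_\theta(X_k)]^2 .
\]
Following \cite{hodinh}, we call $\hat\theta_n$ \emph{model selection consistent} if it converges in probability to $\theta^*$, up to relabeling and sign flips, and has the same number of non-zero nodes with probability tending to one.
Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most $1$.

\begin{Assumption}
The $X_k$ are i.i.d.\ and bounded, and their support contains a closed ball $\mbb B$.
The $\epsilon_k$ are i.i.d.\ $\mc N(0,\sigma^2)$ and independent of the inputs.
The network $\theta^*$ has at most $K$ nodes, and
\[
L_n\ge2K\log^*n,\qquad H_n\ge(\log n)^{100}.
\]
\label{as:main}
\end{Assumption}

The letter $C$ denotes constants that may change from line to line.
We begin with two lemmas which show that, at bounded depth, no amount of width can replace a true node.
For a class of clones $h_j=\sigma_jh$ with $\sigma_j=\pm1$, the \emph{signed sum} of coefficients $(c_j)$ on the class is $\sum_j\sigma_jc_j$.

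\begin{Lemma}
Consider a network with finitely many layers and countably many nodes.
Let $s_j$ be the supremum of the absolute values of the bias and the incoming weights of node $j$, and assume that $\sum_js_j<\infty$.
If $(c_j)$ is bounded and $b+u\cdot x+\sum_jc_jh_j=0$ on $\mbb B$, then $(c_j)$ has signed sum zero on every class of clones, and $u=0$.
\label{lem:relation}
\end{Lemma}

\begin{proof}
\emph{Step 1: normalization.}
By induction on the layers, $|z_j|\le Cs_j$ for all $j$ on a complex neighborhood of any given real point.
Hence the nodes and their combinations with bounded coefficients are real analytic, the relation holds on $\mbb R^d$, and every class is finite.
It suffices to prove the statement on signed sums, since the relation then says that $u\cdot x$ is constant.

Absorb the constant nodes into the biases.
Whenever the incoming weights of a node have signed sum zero on a class, set those weights to zero.
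Then move each node to the layer whose index is the number of nodes on the longest path of non-zero weights ending at it.
These operations change no remaining function $h_j$ and keep $\sum s_j$ finite.
Finally, restrict to a line $x=x_0+te$ on which no node becomes constant and no new clones appear.
Almost every line has this property, because there are only countably many analytic conditions.

\emph{Step 2: continuation.}
Let $\Omega_0=\mbb C$.
Inductively, the $z_j$ of layer $\ell$ are holomorphic on $\Omega_{\ell-1}$ and satisfy $|z_j|\le Cs_j$ on each compact subset.
There, $|h_j|\le2Cs_j$ for all but finitely many $j$.
So the poles of layer $\ell$ form a closed discrete subset of $\Omega_{\ell-1}$, and we remove it to obtain $\Omega_\ell$.
Each $\Omega_\ell$ contains $\mbb R$, and it is connected because its complement is countable.
A combination of $1$, $t$ and the nodes of layers $\le\ell$ with bounded coefficients is meromorphic on $\Omega_{\ell-1}$.
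We prove the following by induction on $\ell$.
\begin{itemize}
\item[(a)] No node of layer $\ell$ is a clone of a node of an earlier layer.
\item[(b)] If such a combination has a non-zero signed sum on the class of a node of layer $\ell$, then it has a pole in $\Omega_{\ell-1}$.
\end{itemize}
The lemma follows by applying (b) to the last layer that carries a non-zero signed sum.

If $\ell=1$, each $z_j$ of layer $\ell$ has a pole at infinity.
If $\ell\ge2$, each has a pole in $\Omega_{\ell-2}$, by the normalization and (b) for $\ell-1$.
This gives (a), since the $z_i$ of earlier layers are holomorphic on $\Omega_{\ell-2}$.
For (b), let $J$ contain one node from each class of layer $\ell$ with non-zero signed sum.
It is enough to find a point of $\Omega_{\ell-1}$ that is a pole of exactly one $h_j$, $j\in J$.

\emph{Step 3: a pole of exactly one node.}
Let $t_0$ be a pole of some $z_j$, $j\in J$.
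A punctured neighborhood of $t_0$ lies in $\Omega_{\ell-1}$.
The orders of the poles of the $z_j$ at $t_0$ are bounded: they equal one if $\ell=1$, and otherwise only finitely many earlier nodes have a pole at $t_0$.
Let $m$ be the largest order for $j\in J$.
By the maximum principle, the Laurent coefficient of order $m$ of $z_j$ is $O(s_j)$, so its modulus is maximal at some node, which we label $1$.
Choose a local coordinate $\tau$ at $t_0$ with $z_1=(i\pi/2)\tau^{-m}$.
For $k\ge k_0$, with $k_0$ independent of $j$, we have convergent expansions
\[
\Psi_j(k):=\frac2{i\pi}\,z_j\big|_{\tau=k^{-1/m}}=\lambda_jk+\sum_{l\ge1}a_{jl}k^{1-l/m},
\qquad|\lambda_j|\le1,\quad|\Psi_j(k)|\le Cs_jk .
\]
The node $h_1$ has a pole at $\tau=k^{-1/m}$ for every odd $k\ge k_0$.
Let $Z_j$ be the set of odd $k\ge k_0$ for which $h_j$ has a pole there too, that is, for which $\Psi_j(k)$ is an odd integer.

For all but finitely many $j$, we have $|z_j|<\pi/2$ on a fixed circle $|\tau|=\tau_0>k_0^{-1/m}$.
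By Rouch\'e's theorem, $z_j$ then takes each value of modulus at least $\pi/2$ at most $m$ times inside the circle. For these $j$,
\begin{equation}
|Z_j\cap[1,N]|\le2mCs_jN\qquad\text{for all }N.
\label{eq:tail}
\end{equation}

Suppose that $j\ne1$ and $Z_j$ has positive upper density.
Then there is an integer $e\ge1$ such that $k,k+e\in Z_j$ for infinitely many $k$.
For these $k$, the integers $\Psi_j(k+e)-\Psi_j(k)$ converge to $\lambda_je$, so they eventually equal $\lambda_je$.
Thus $\lambda_j$ is rational.
If $l\ne m$ were the first index with $a_{jl}\ne0$, then $\Psi_j(k+e)-\Psi_j(k)-\lambda_je$ would be asymptotic to $a_{jl}(1-l/m)ek^{-l/m}\ne0$.
Hence $z_j-\lambda_jz_1$ is constant.
The constant is real, by continuation to $\mbb R$, and purely imaginary, because $Z_j\neq\emptyset$.
So $z_j=\lambda_jz_1$, and $\lambda_j\notin\{0,\pm1\}$ since $j$ is neither constant nor a clone of $1$.
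It follows that $Z_j$ consists of multiples of the denominator $d_j\ge2$ of $\lambda_j$, and $1/d_j\le|\lambda_j|\le Cs_j$.

The product $\varpi=\frac12\prod_j(1-1/d_j)$ over all such $j$ is therefore positive.
By \eqref{eq:tail}, there is a finite set $J'\subset J\setminus\{1\}$ such that the remaining $Z_j$ with $j\ne1$ together have upper density less than $\varpi/2$.
The Heilbronn--Rohrbach inequality \cite{heilbronn,rohrbach} states that the integers divisible by none of $n_1,\dots,n_r$ have density at least $\prod_i(1-1/n_i)$.
So the odd integers outside $\bigcup_{j\in J'}Z_j$ have lower density at least $\varpi$.
Hence some odd $k\ge k_0$ lies in no $Z_j$ with $j\ne1$.
\end{proof}

\begin{Lemma}
Let $\theta^*$ be minimal, let $\mu_0<\mu(\theta^*)$, and let $L,B<\infty$.
The networks of depth at most $L$ with $G(\theta)\le B$ and $\mu(\theta)\le\mu_0$ are uniformly Lipschitz, and there is $\eta>0$ such that all of them satisfy $\sup_{\mbb B}|f_\theta-f_{\theta^*}|\ge\eta$.
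\label{lem:gap}
\end{Lemma}

\begin{proof}
Order the nodes by layers.
From $|h_j|\le\gamma_j(1+\|x\|_1+\sum_{i<j}|h_i|)$ we get $|h_j|\le e^B(1+\|x\|_1)\gamma_j$.
The same recursion bounds the partial derivatives of $h_j$ by $e^B\gamma_j$, which gives the first claim.

Suppose that a sequence of such networks converges to $f_{\theta^*}$ uniformly on $\mbb B$.
Arrange each network in $L$ layers, sort each layer by decreasing $\gamma_j$, and pass to a subsequence along which every parameter converges.
The nodes of rank above $r$ in their layer have $\gamma_j\le B/r$.
On $\mbb B$, they contribute at most $\sum\gamma_j|h_j|\le CB^2/r$ to the output or to any $z_i$.
So the limit parameters define a network $\theta$ that computes $f_{\theta^*}$ on $\mbb B$ and has $\mu(\theta)\le\mu_0$.
By Fatou's lemma, it has $\sum s_j\le B$.

Apply Lemma \ref{lem:relation} to the disjoint union of $\theta$ and $\theta^*$, and recall that $\theta^*$ has no clones.
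The relation $f_\theta-f_{\theta^*}=0$ shows that every node $i$ of $\theta^*$ with $v^*_i\ne0$ has a clone in $\theta$.
If $i$ has a clone $j$ in $\theta$, then the relation $z_j\mp z_i^*=0$ shows that $u_j=\pm u_i^*$ and that every parent of $i$ has a clone in $\theta$.
Thus every $u_i^*$ occurs in $\theta$ up to sign, which contradicts $\mu(\theta)\le\mu_0$.
\end{proof}

\section{Networks of unbounded depth}

In this section $d=1$.
All networks have the first layer
\begin{equation}
\xi(x)=\big(\tanh x,\ \tanh2x,\ \tanh3x,\ \tanh(x+\beta),\ \tanh(3x+3\beta)\big),\qquad\beta=\tfrac12\log2,
\label{eq:first}
\end{equation}
and no other node is connected to the input.
We use the variable $s$ given by $e^{2x}=\tan(s/2)$.
The nodes after the first layer will be $2\pi$-periodic holomorphic functions of $s$ that are real for real $s$.
A \emph{combination} is a sum $\phi=\sum c_jh_j$ of such nodes with complex coefficients, and $\cost(\phi)=\sum|c_j|$.
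For $g(s)=\sum_m\hat g(m)e^{ims}$, let
\[
\|g\|_r=\sum_m|\hat g(m)|e^{r|m|}.
\]
Cauchy's estimates give, for $0<\eta\le1$,
\begin{equation}
\sup_{|\im s|\le r}|g|\ \le\ \|g\|_r\ \le\ \frac3\eta\sup_{|\im s|\le r+\eta}|g|.
\label{eq:cauchy}
\end{equation}

\subsection{Building blocks}

\begin{Lemma}[Second layer]
There is $\bar r\in(0,1]$ such that every $e^{ims}$ is a limit in $\|\cdot\|_{\bar r}$ of combinations of second-layer nodes that are holomorphic for $|\im s|\le2\bar r$.
\label{lem:base}
\end{Lemma}

\begin{proof}
The following are linear combinations of the nodes \eqref{eq:first}:
\begin{align*}
a_1&=\tanh2x=-\cos s,\qquad a_2=3\tanh3x-\tanh x=\frac{-4\cos s}{2-\sin s},\\
a_3&=3\tanh(3x+3\beta)-\tanh(x+\beta)=\frac{2(3-5\cos s)}{5-3\cos s-2\sin s}.
\end{align*}
They are analytic for all real $s$, and $a_2^2+a_3^2>0$ there.
Choose $\bar r$ so that, for $|\im s|\le2\bar r$, they are holomorphic and $a_2^2+a_3^2$ has positive real part.
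On this strip, $1/(a_2^2+a_3^2)$ is a uniform limit of polynomials in $a=(a_1,a_2,a_3)$, by a geometric series.
Clearing denominators shows that $a_2\sin s$ and $a_3\sin s$ are polynomials in $a$, and hence so is $(a_2^2+a_3^2)\sin s$.
Therefore $\sin s$, and with it every $e^{ims}$, is a uniform limit of polynomials in $a$.

For real $b$ and small $w\in\mbb R^3$, the node $\tanh(b+w\cdot a)$ is holomorphic on the strip.
As in \cite{pinkus}, its difference quotients at $w=0$ converge uniformly to $\tanh^{(|\nu|)}(b)\,a^\nu$ for any multi-index $\nu$.
No derivative of $\tanh$ vanishes identically, so we obtain all monomials.
We conclude by \eqref{eq:cauchy}.
\end{proof}

The next lemma provides a bounded function of high frequency whose hyperbolic tangent has very large coefficients at all sufficiently high frequencies.

\begin{Lemma}[Amplifier]
Let $q$ be a sufficiently large integer and $p=q^2$.
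There is a rational function $\psi$ with purely imaginary Taylor coefficients such that
\begin{enumerate}
\item[(i)] $\psi(y)=O(y^p)$ at $0$, and $|\psi(y)|\le4$ for $|y|\le1+1/(2p^2)$;
\item[(ii)] $\Phi=\tanh\psi$ is holomorphic for $|y|<1$, and $|\Phi(y)|\le N^q$ if $N\ge p$ and $|y|\le e^{-1/N}$;
\item[(iii)] the Taylor coefficients of $\Phi$ satisfy $|\Phi_m|\ge e^{q+2}$ for all $m\ge p^3$.
\end{enumerate}
\label{lem:amp}
\end{Lemma}

\begin{proof}
Set
\[
E(y)=1+\frac{y^p}{p^2(1-y)},\qquad S=E^{-q},\qquad\psi=\frac{i\pi}2(1-S).
\]
We can write
\[
E(y)=\frac{1+p^{-2}-y}{1-y}-\frac{1+y+\dots+y^{p-1}}{p^2}.
\]
If $|y|\le1+1/(2p^2)$, then $y$ is at least as close to $1$ as to $1+p^{-2}$.
So the first term has modulus at least $1$, while the second has modulus at most $2/p$.
Hence $|S|\le(1-2/p)^{-q}\le3/2$, which gives (i).

For $|y|<1$ we have $0<|S|\le3/2$, so
\[
\Phi=i\cot(\pi S/2)=\frac{2i}\pi E^q+\Phi^0,
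\]
where $\Phi^0$ is holomorphic and bounded by an absolute constant.
For $|y|\le e^{-1/N}$, we have $|E|\le1+2N/p^2\le N/2$, which gives (ii).

The Taylor coefficients of $E$ are non-negative.
Keeping only the last term in the binomial expansion of $E^q$, we see that for $m\ge p^3=q^6$ its $m$-th coefficient is at least
\[
p^{-2q}\binom{m-pq+q-1}{q-1}\ge q^{-4q}\Big(\frac{q^5}2\Big)^{q-1}=q^{-4}\Big(\frac q2\Big)^{q-1}.
\]
The coefficients of $\Phi^0$ are bounded, so (iii) follows.
\end{proof}

\subsection{Representation with summable weights}

Fix $r_0\in(0,\bar r]$ and a large integer $q_0$.
Call a finite or infinite integer sequence $q_0,q_1,\dots$ \emph{admissible} if
\begin{equation}
q_k^3\le q_{k+1}\le\exp\sqrt{q_{k-1}}\qquad(k\ge0,\quad q_{-1}:=q_0).
\label{eq:adm}
\end{equation}
Given such a sequence, put
\[
p_k=q_k^2,\qquad N_k=p_k^4,\qquad\delta_k=p_k^{-3},\qquad r_{k+1}=r_k-2\delta_k.
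\]
Then $r_k\ge r_0/2$, and $r_j-r_k\le4\delta_j$ for $j\le k$.
The size required of $q_0$ below depends only on $r_0$.

We construct layer $k+2$ so that its nodes are holomorphic near the strip $|\im s|\le r_k$ and have the following property.
\begin{itemize}
\item[$(A_0)$] For $|m|\le N_0$, some combination $\phi$ has $\cost(\phi)\le C_1$ and $\|\phi-e^{ims}\|_{r_0}\le1/2$.
\item[$(A_k)$] ($k\ge1$) For $p_{k-1}^3\le|m|\le N_k$, some combination $\phi$ has
\[
\max\big\{\cost(\phi),\ \|\phi-e^{ims}\|_{r_k}\big\}\le e^{-q_{k-1}}e^{r_k|m|}.
\]
\end{itemize}
Lemma \ref{lem:base} provides a finite second layer that satisfies $(A_0)$ for some $C_1\ge1$, and we fix this layer.
The constant $C_1$ depends on $q_0$, but it will enter only the bounds on costs and never the bounds on errors.

\begin{Lemma}[Correction]
Assume $(A_0),\dots,(A_k)$.
Let $g$ be real on the real line with $\|g\|_{r_k}<\infty$.
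There is a real combination $\phi$ of nodes of layers $2,\dots,k+2$ with
\[
\|g-\phi\|_{r_k-\delta_k}\le2e^{-p_k}\|g\|_{r_k},\qquad\cost(\phi)\le2C_1\|g\|_{r_k}.
\]
If $k\ge1$ and $\hat g(m)=0$ for $|m|<p_k$, the cost bound improves to $3C_1e^{-q_{k-1}}\|g\|_{r_k}$.
\label{lem:correct}
\end{Lemma}

\begin{proof}
For each $|m|\le N_k$, there is a combination $\phi_m$ with
\[
\cost(\phi_m)\le C_1e^{r_k|m|},\qquad\|\phi_m-e^{ims}\|_{r_k}\le\tfrac12e^{r_k|m|}.
\]
Indeed, we use $(A_0)$ if $|m|<p_0^3$ and $(A_k)$ if $|m|\ge p_k^3$.
If $p_{j-1}^3\le|m|<p_j^3$ with $1\le j\le k$, we use $(A_j)$ and note that $e^{r_j|m|}\le e^4e^{r_k|m|}$.

Let $\Pi$ be the projection onto the frequencies $|m|\le N_k$, and let $Tg=\sum_{|m|\le N_k}\hat g(m)\phi_m$.
Define $g^0=g$ and $g^{l+1}=\Pi g^l-Tg^l$.
Then $\|g^{l+1}\|_{r_k}\le\frac12\|g^l\|_{r_k}$, $\cost(Tg^l)\le C_1\|g^l\|_{r_k}$, and
\[
g=\sum_lTg^l+(I-\Pi)\sum_lg^l.
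\]
The first sum is a combination $\phi$ of finitely many nodes, of cost at most $2C_1\|g\|_{r_k}$.
The second has norm at most $2\|g\|_{r_k}$ and only frequencies above $N_k$.
Passing from $r_k$ to $r_k-\delta_k$ multiplies its norm by at most $e^{-\delta_kN_k}=e^{-p_k}$.

Under the additional hypothesis, all frequencies of $\Pi g$ are covered by $(A_k)$, because $p_k\ge p_{k-1}^3$.
We use those combinations in the step $l=0$.
Then the cost of this step and $\|g^1\|_{r_k}$ are both at most $e^{-q_{k-1}}\|g\|_{r_k}$, which gives the improved bound.

Finally, $g(s)\mapsto\overline{g(\bar s)}$ is an isometry that fixes $g$ and the nodes.
So replacing the coefficients of $\phi$ by their real parts increases neither the cost nor the error.
\end{proof}

\begin{Lemma}[Adding a layer]
Assume $(A_0),\dots,(A_k)$.
There is a layer $k+3$ of $q_{k+1}^{16}$ nodes that satisfies $(A_{k+1})$.
Each of its nodes has zero bias and incoming weights of $\ell_1$ norm at most $C_2p_k^2e^{-q_{k-1}}$, where $C_2$ depends only on $q_0$ and $C_1$.
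\label{lem:layer}
\end{Lemma}

\begin{proof}
Write $q=q_k$, $p=p_k$, $N=N_{k+1}$ and $\rho=r_{k+1}+2/N$.
Then $r_0/2\le\rho\le r_k-\delta_k$.
By \eqref{eq:adm},
\begin{equation}
N\ge p^{12},\qquad\log(N^q)\le8q^{3/2}=8p^{3/4}.
\label{eq:sizes}
\end{equation}
With $\psi$ and $\Phi$ from Lemma \ref{lem:amp}, define
\[
z(s)=\psi(e^{is-\rho})-\psi(e^{-is-\rho}),\qquad\Gamma(s)=\Phi(e^{is-\rho})-\Phi(e^{-is-\rho}).
\]
The function $z$ is real on the real line and has no frequencies $|m|<p$.
By Lemma \ref{lem:amp}(i) and Cauchy's estimates,
\[
\|z\|_{r_k}\le8\sum_{m\ge0}\big(1+1/(2p^2)\big)^{-m}e^{2m/p^3}\le Cp^2
\]
with an absolute constant $C$.
Let $\omega_j=2\pi j/N^2$ for $1\le j\le N^2=q_{k+1}^{16}$.
Lemma \ref{lem:correct} gives real combinations $z_j$ of the stated cost such that
\[
|z_j(s)-z(s+\omega_j)|\le2Cp^2e^{-p}\qquad\text{for }|\im s|\le\rho.
\]
The new nodes are $h_j=\tanh z_j$.

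We first compare $h_j$ with $\Gamma(\cdot+\omega_j)$ on the strip $|\im s|\le\rho-1/N$.
Put $y=e^{i(s+\omega_j)-\rho}$ and $y'=e^{-i(s+\omega_j)-\rho}$.
Suppose that $\im s\le0$; the other half of the strip is treated in the same way with $y$ and $y'$ exchanged.
Then $|y|\le e^{-1/N}$ and $|y'|\le e^{-\rho}$.
The Schwarz lemma gives $|\psi(y')|\le4e^{-\rho p}$, and hence $|\Phi(y')|\le8e^{-\rho p}$.
So $z_j(s)=\psi(y)+\eta$ with $|\eta|\le e^{-r_0p/3}$.
By the addition formula,
\[
h_j(s)-\Phi(y)=\frac{(1-\Phi(y)^2)\tanh\eta}{1+\Phi(y)\tanh\eta},\qquad|\Phi(y)|\le N^q.
\]
In view of \eqref{eq:sizes}, $h_j$ has no pole on the strip and differs there from $\Gamma(\cdot+\omega_j)$ by at most $e^{-r_0p/4}$.
By \eqref{eq:cauchy},
\begin{equation}
\|h_j-\Gamma(\cdot+\omega_j)\|_{r_{k+1}}\le3Ne^{-r_0p/4}\le\tfrac12 .
\label{eq:close}
\end{equation}

Now let $p^3\le|m|\le N$. We have
\[
\frac1{N^2}\sum_je^{-im\omega_j}\,\Gamma(s+\omega_j)=\sum_{l\equiv m\ (\mathrm{mod}\ N^2)}\hat\Gamma(l)e^{ils}.
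\]
The terms with $l\ne m$ have $|l|\ge N^2/2$.
Since $|\Gamma|\le2N^q$ for $|\im s|\le r_{k+1}+1/N$, their total $\|\cdot\|_{r_{k+1}}$ norm is at most
\[
2N^q\sum_{|l|\ge N^2/2}e^{-|l|/N}\le8N^{q+1}e^{-N/2}\le\tfrac12 .
\]
Together with \eqref{eq:close}, this shows that
\[
\phi=\frac1{\hat\Gamma(m)N^2}\sum_je^{-im\omega_j}h_j
\]
has both $\cost(\phi)$ and $\|\phi-e^{ims}\|_{r_{k+1}}$ at most $1/|\hat\Gamma(m)|$.
By Lemma \ref{lem:amp}(iii),
\[
|\hat\Gamma(m)|\ge e^{q+2}e^{-\rho|m|}\ge e^qe^{-r_{k+1}|m|},
\]
which proves $(A_{k+1})$.
\end{proof}

\begin{Theorem}
Let $F:\mbb R\cup\{\infty\}\to\mbb R$ be real analytic, including at $\infty$, and let $f(x)=F(e^{2x})$.
\begin{enumerate}
\item[(i)] There is a network $\theta$ with infinitely many finite layers such that $f_\theta=f$ on $\mbb R$ and $|\theta|_\alpha<\infty$ for every $\alpha>0$.
\item[(ii)] For all sufficiently large $H$, there are $\theta_H\in\mc H(2\log^*H,H)$ such that
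\[
\sup_{\mbb R}|f_{\theta_H}-f|\le\exp(-H^{1/80}),\qquad\sup_H|\theta_H|_\alpha<\infty\quad\text{for every }\alpha>0.
\]
\end{enumerate}
In both cases, the output bias is zero and the only nodes connected to the input are the five nodes \eqref{eq:first}.
\label{thm:rep}
\end{Theorem}

\begin{proof}
The function $g_0(s)=F(\tan(s/2))$ is periodic and real analytic.
Choose $r_0\le\bar r$ with $\|g_0\|_{r_0}<\infty$, then $q_0$, and then the second layer.
Given an admissible sequence, build the further layers by Lemma \ref{lem:layer}.
Apply Lemma \ref{lem:correct} to $g_k$ at stage $k$ to obtain $\phi_k$, and set $g_{k+1}=g_k-\phi_k$.
Then $\|g_{k+1}\|_{r_{k+1}}\le2e^{-p_k}\|g_k\|_{r_k}$.
So the network with $k+2$ layers and output $\phi_0+\dots+\phi_k$ approximates $f$ on $\mbb R$ within $Ce^{-p_k}$, and $\cost(\phi_k)\le Ce^{-q_{k-1}}$.

It suffices to bound $|\theta|_\alpha$ for $\alpha\le1$.
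The first $k+2$ layers contain at most $Cq_k^{16}$ nodes.
Thus the weights entering layer $k+3$ and the coefficients of $\phi_k$ contribute at most
\[
Cq_{k+1}^{32}\big(q_k^4e^{-q_{k-1}}\big)^\alpha\le C\exp\big(36\sqrt{q_{k-1}}-\alpha q_{k-1}\big),
\]
by \eqref{eq:adm}.
The sum over $k$ is bounded by a constant that does not depend on the admissible sequence.
Taking $q_{k+1}=q_k^3$ for all $k$ proves (i).

For (ii), let $Q=\lfloor H^{1/16}\rfloor$, $t_0=q_0$ and $t_{j+1}=\min\{\lfloor e^{\sqrt{t_j}}\rfloor,Q\}$.
Stop at the first $J$ with $t_J^9>Q$; for large $H$ we have $J\ge1$.
The sequence $t_0,t_0^3,t_1,t_1^3,\dots,t_J$ is admissible, because $t_j^9\le t_{j+1}\le e^{\sqrt{t_j}}$ and $3\sqrt{t_j}\le t_j^{3/2}$ for $j<J$.
For large $H$, it yields a network with $2J+2$ layers, width at most $H$, and error at most
\[
Ce^{-t_J^2}\le C\exp(-Q^{2/9})\le\exp(-H^{1/80}).
\]
The numbers $x_j=\sqrt{t_j}/4$ satisfy $x_0\ge e^e$, $x_{j+1}\ge e^{x_j}$ for $j\le J-2$, and $x_{J-1}<H$.
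Hence $\log^*H\ge J+1$.
\end{proof}

For a positive integer $M$, the theorem applies to $\tanh(2Mx)$, with $F(t)=(t^{2M}-1)/(t^{2M}+1)$.
A neuron of arbitrarily large slope is therefore equal to a network with summable weights in which no input weight exceeds $3$.
In particular, Lemmas \ref{lem:relation} and \ref{lem:gap} are false without a bound on the depth.

\section{Asymptotic properties of Lasso-type estimators}

Let $\mc S(K,U)$ be the set of networks with at most $K$ non-zero nodes, $\|\theta'\|_\infty<2K$ and $\mu(\theta)>U$.
Among networks on a given set of at most $K$ nodes, this set is open.
For any non-constant network $f$ there is a $K$ such that, whatever $U$ is, the network $f(cx)$ belongs to $\mc S(K,U)$ for all large $c$.

\subsection{Properties of penalties and risks}

\begin{Lemma}[Compression]
Let $P$ be a Lasso-type penalty.
There are $U\ge1$ and $H_0$, depending only on $K$, $\alpha$ and $A$, with the following property.
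For every $\theta\in\mc S(K,U)$ and $H\ge H_0$, there is $\theta^\circ\in\mc H(2K\log^*H,H)$ with
\[
\sup_{\mbb R^d}|f_{\theta^\circ}-f_\theta|\le\exp(-H^{1/90}),\qquad P(\theta^\circ)\le\tfrac12\mu(\theta).
\]
\label{lem:compress}
\end{Lemma}

\begin{proof}
Choose an integer $M$ with $5AK(3/(2M))^\alpha\le1/4$.
Let $\theta_H$ be the network of Theorem \ref{thm:rep}(ii) for $\tanh(2Mx)$, so that
\[
|f_{\theta_H}(z/(2M))-\tanh z|\le\exp(-H^{1/80})\qquad\text{for all real }z.
\]
Replace the nodes of $\theta$, in order, by copies of $z\mapsto f_{\theta_H}(z/(2M))$, each in its own block of layers.
Since $\tanh$ is $1$-Lipschitz and $\|\theta'\|_\infty<2K$, the output changes by at most $C(K)\exp(-H^{1/80})$.

In the new network $\theta^\circ$, each vector $u_j$ is replaced by five multiples of $u_j$ with factors at most $3/(2M)$.
Every weight that leaves a block is an output weight of $\theta_H$ times a factor at most $3K$.
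The five first-layer biases of each block are bounded in terms of $K$, and the remaining parameters are those of $\theta_H$.
Hence $|(\theta^\circ)'|_\alpha\le C_3$ for some $C_3=C_3(K,M,\alpha)\ge1$, and
\[
P(\theta^\circ)\le\tfrac14\mu(\theta)+AC_3.
\]
We take $U=4AC_3$.
\end{proof}

From now on, $U$ is the constant of Lemma \ref{lem:compress}.
We apply the lemma with $H=\lfloor(\log n)^{100}\rfloor$.
Under Assumption \ref{as:main}, $\theta^\circ$ then belongs to $\mc H(L_n,H_n)$ for large $n$, and the error $\varepsilon_n=\exp(-H^{1/90})$ tends to zero faster than every power of $n$.
We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

\begin{Lemma}[Uniform lower bound]
Suppose that Assumption \ref{as:main} holds, $\zeta_n\to0$, and $(L_nH_n)^3\log n=o(n\zeta_n)$.
For any $c,\delta>0$, with probability tending to one,
\[
R_n(\theta)-R_n(\theta^*)\ge\tfrac12\|f_\theta-f_{\theta^*}\|_n^2-\delta\zeta_n
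\]
for all $\theta\in\mc H(L_n,H_n)$ whose parameters are bounded by $n^c$.
\label{lem:risk}
\end{Lemma}

\begin{proof}
With $g=f_\theta-f_{\theta^*}$, the left side equals $\|g\|_n^2-2\langle\epsilon,g\rangle_n$.
There are at most $C(L_nH_n)^2$ parameters.
On the given box, $\theta\mapsto f_\theta(x)$ is Lipschitz with constant $n^{CL_n}$, uniformly over the support of the inputs.
So there is a deterministic set of at most $\exp(C(L_nH_n)^3\log n)$ functions $\tilde g$ such that every $g$ is within $n^{-2}$ of one of them on this support.
Conditionally on the inputs, the Gaussian tail bound gives
\[
\Pr\big(2\langle\epsilon,\tilde g\rangle_n>\tfrac14\|\tilde g\|_n^2+t\big)\le e^{-nt/(8\sigma^2)}.
\]
Take $t=\delta\zeta_n/2$ and a union bound.
The claim follows, since $\|\tilde g\|_n^2\le2\|g\|_n^2+2n^{-4}$, $|\langle\epsilon,g-\tilde g\rangle_n|\le n^{-2}\|\epsilon\|_n$ and $n\zeta_n\to\infty$.
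\end{proof}

\subsection{Model selection inconsistency}

We first show that no tuning can rescue a Lasso-type penalty.

\begin{Theorem}
Suppose that Assumption \ref{as:main} holds. Let $P$ be a Lasso-type penalty and $c>0$.
With probability tending to one, no network in $\mc S(K,U)$ minimizes $R_n+\zeta P$ over $\mc H(L_n,H_n)$ for any $\zeta\ge n^{-c}$.
In particular, if $\theta^*\in\mc S(K,U)$, then $\hat\theta_n$ is not model selection consistent for any choice of $\zeta_n\ge n^{-c}$, even one that depends on the data.
\label{thm:never}
\end{Theorem}

\begin{proof}
Suppose that $\theta\in\mc S(K,U)$ is a minimizer.
Comparison with the zero network gives $R_n(\theta)\le R_n(0)$.
The network $\theta^\circ$ of Lemma \ref{lem:compress} then satisfies
\[
R_n(\theta^\circ)\le R_n(\theta)+2\varepsilon_n\sqrt{R_n(0)}+\varepsilon_n^2,\qquad P(\theta^\circ)\le P(\theta)-\tfrac12 .
\]
Optimality of $\theta$ forces $n^{-c}/2\le2\varepsilon_n\sqrt{R_n(0)}+\varepsilon_n^2$.
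This event does not depend on $\theta$ or $\zeta$, and its probability tends to zero because $R_n(0)$ is bounded in probability.
The last statement holds because $\mc S(K,U)$ contains every network that is close enough to $\theta^*$ and has the same number of non-zero nodes.
\end{proof}

Finally, we describe what the estimator selects instead.
For the three penalties below, the objective is continuous and coercive, so a minimizer exists.

\begin{Theorem}
Let $P$ be the Lasso, the group Lasso $G$, or a bridge penalty.
Suppose that Assumption \ref{as:main} holds, $\theta^*\in\mc S(K,U)$, $\zeta_n\to0$, and $(L_nH_n)^3\log n=o(n\zeta_n)$.
Then, for every fixed $L$, with probability tending to one,
\begin{enumerate}
\item[(i)] $\|f_{\hat\theta_n}-f_{\theta^*}\|_n^2\le2\mu(\theta^*)\zeta_n$;
\item[(ii)] $\mu(\hat\theta_n)\le P(\hat\theta_n)\le\frac23\mu(\theta^*)$;
\item[(iii)] the depth of $\hat\theta_n$ exceeds $L$.
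\end{enumerate}
\label{thm:final}
\end{Theorem}

\begin{proof}
All statements in this proof hold with probability tending to one.
We have $P(\hat\theta_n)\le R_n(0)/\zeta_n\le n^2$, which bounds the penalized parameters by a power of $n$.
The fitted output bias is the mean of $Y_k-\sum_j\hat v_jh_j(X_k)$, so it is also bounded by a power of $n$.
Hence Lemma \ref{lem:risk} applies to $\hat\theta_n$. We use it with $\delta=\mu(\theta^*)/12$.

Let $\theta^\circ$ be obtained from $\theta^*$ by Lemma \ref{lem:compress}.
Then $R_n(\theta^\circ)\le R_n(\theta^*)+\delta\zeta_n$.
Comparing the objective at $\hat\theta_n$ and at $\theta^\circ$, we get
\[
\tfrac12\|f_{\hat\theta_n}-f_{\theta^*}\|_n^2+\zeta_nP(\hat\theta_n)\le\zeta_n\big(P(\theta^\circ)+2\delta\big)\le\tfrac23\mu(\theta^*)\zeta_n .
\]
This proves (i) and (ii).

Let $\mc F$ be the set of all networks of depth at most $L$ with $P(\theta)\le\frac23\mu(\theta^*)$.
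Since $G(\theta)\le2|\theta|_1\le2|\theta|_\alpha^{1/\alpha}$ for $\alpha\le1$, Lemma \ref{lem:gap} applies to $\mc F$.
By the uniform Lipschitz bound, there are finitely many small balls centered in $\mbb B$ such that each $\theta\in\mc F$ has $|f_\theta-f_{\theta^*}|\ge\eta/2$ throughout one of them.
Each ball has positive probability.
By the law of large numbers, $\inf_{\theta\in\mc F}\|f_\theta-f_{\theta^*}\|_n$ stays above a positive constant.
So (i) implies $\hat\theta_n\notin\mc F$, and (iii) follows from (ii).
\end{proof}

The minimal number of nodes can be recovered under the same conditions.
Minimize $R_n$ plus $\zeta_n$ times the number of non-zero nodes, over the part of $\mc H(L_n,H_n)$ where all parameters are bounded by a constant $W\ge\|\theta^*\|_\infty$.
By Lemma \ref{lem:risk}, the minimizer has no more nodes than $\theta^*$ and its empirical distance to $f_{\theta^*}$ tends to zero.
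It cannot have fewer nodes, because those networks form a compact family of analytic functions that does not contain $f_{\theta^*}$.
The failure in Theorem \ref{thm:final} is thus due to the penalty.

\section{Illustration}

We illustrate the results with a single neuron, $f_{\theta^*}(x)=\tanh(u\cdot x)$.
Take $L_n=2\log^*n$, $H_n=\lceil(\log n)^{100}\rceil$ and $\zeta_n=n^{-1/4}$.
With this tuning, the group Lasso is consistent in the one-hidden-layer setting of \cite{hodinh}.
Here, Theorem \ref{thm:final} shows that its depth diverges as soon as $\|u\|_2$ exceeds an absolute constant.
For the Lasso, the condition is that $\|u\|_1$ exceeds an absolute constant.
It holds for the unit vector $u=(1,\dots,1)/\sqrt d$ in every sufficiently high dimension, so no individual weight needs to be large.

We can also determine how much penalty depth saves.
For $d=1$ and $L\le\infty$, let
\[
V_L(u)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{|\theta|_1:\ \theta\text{ is finite, has depth}\le L,\text{ and }\sup_{x\in\mbb R}|f_\theta(x)-\tanh(ux)|\le\varepsilon\Big\}.
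\]

\begin{Theorem}
For $u\ge2$, we have $V_L(u)\ge u$ for every finite $L$, whereas
\[
\log u\le V_\infty(u)\le C\log u
\]
with an absolute constant $C$.
\end{Theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:gap}.
The derivative of a network is bounded by the sum, over all paths from the input to the output, of the product of the absolute weights.
This sum is at most $\prod_e(1+|\theta_e|)\le\exp|\theta|_1$, which gives $V_\infty(u)\ge\log u$.

Each coordinate of $\xi(2x)$ has the form $(at^{2m}-1)/(at^{2m}+1)$ with $t=e^{2x}$, $a>0$ and $m\in\{1,2,3\}$.
By Theorem \ref{thm:rep}, for every $\varepsilon>0$ there is a block with five inputs and five outputs that maps $\xi(x)$ to within $\varepsilon$ of $\xi(2x)$ for all $x$.
Its $\ell_1$ norm, and hence its Lipschitz constant, is bounded by an absolute constant.
Let $k=\lceil\log_2u\rceil$ and stack $k$ blocks on the layer $\xi(2^{-k}ux)$.
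The weights between consecutive blocks are products of two matrices of bounded $\ell_1$ norm, so the total norm is $O(k)$.
As $\varepsilon\to0$, the first output converges uniformly to $\tanh(ux)$.
\end{proof}

\section{Discussion and Conclusion}

We have shown that a Lasso-type penalty cannot select the number of layers of a tanh network consistently once the starting depth grows as fast as a multiple of the iterated logarithm.
A small penalty and a small network are different goals: a single neuron can be replaced by an infinitely deep network of exponentially smaller norm.
Making the penalty more concave does not help as long as it remains a power of the weights.
A general guarantee for the destructive technique must therefore restrict the depth, or use a different kind of penalty, such as one that counts nodes.

The results concern global minimizers in architectures with shortcuts.
The constant $U$ and the sample sizes that our proofs require are very large, and we make no claim about what gradient methods find at practical scales.

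Three questions remain.
First, Theorem \ref{thm:final} shows that the initial step of the Adaptive group Lasso of \cite{hodinh} loses a true node, so the known consistency argument breaks down, but it does not decide whether the second step can recover that node.
Second, Lemma \ref{lem:gap} shows that the mechanism needs unbounded depth, but we do not know whether $\log^*n$ is the slowest growth that triggers it.
Third, the amplifier relies on the poles of $\tanh$, and it would be interesting to know whether entire activation functions are immune.

\end{document}
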